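# Multiple Randomization Designs: The Exact Price of Conservative Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In a completely randomized experiment, Neyman's confidence interval is valid under heterogeneous effects and loses nothing when effects are constant. We show that in a two-sided Simple Multiple Randomization Design under local interference, no interval for the total or the direct effect has both properties once the buyer–seller interaction contributes to the variance. We also compute the loss.

We require asymptotic coverage for fixed, bounded potential outcomes, under regularity conditions that make the usual estimator asymptotically normal. We measure length when the pairs are drawn independently from one distribution and neither side is exponentially larger than the other. The smallest attainable limiting length solves an optimal transport problem. The lower bound covers all procedures, and one interval attains it for all bounded outcome distributions. With half of each side eligible, no treatment effect and symmetric outcomes, the variance must be inflated by $3/2$ for the total effect and by $2$ for the direct effect. For sparse Poisson counts, with sides of comparable size and coverage required for sparse nonnegative outcomes, the factors are $5/4$ and, if transactions per agent diverge, $3/2$.

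## 1 Introduction

The analysis of randomized experiments rests on a result of Neyman (1923). The variance of the difference in means cannot be estimated without bias, because it involves two potential outcomes of the same unit. Neyman's estimator errs on the safe side, and it is exact when the treatment effect is constant. Protection against heterogeneity is therefore free when there is none.

Marketplace experiments often randomize $I$ buyers and $J$ sellers separately and treat a pair when both members are selected (Bajari et al., 2023; Johari et al., 2022). Masoero et al. (2021) develop Neyman's approach for these Simple Multiple Randomization Designs (SMRDs). They give exact variances, conservative variance estimators, and a central limit theorem for bounded outcomes when the variance is much larger than $I^{-2}+J^{-2}$. They note that some covariances are unidentified, as in ordinary experiments, and they leave sparse outcomes for future work.

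We ask how much conservativeness can be removed at the edge of their range, where the buyer–seller interaction contributes to the variance. This case is hard to avoid. It arises in sparse markets, and under constant effects the interaction is the *only* source of variance for the direct effect. We obtain three results.

(i) With $K$ populations, each split in half, a variance estimator for the direct effect that is conservative for all real outcomes must overstate the variance by a factor $K$ at some population with constant effects. The factor is exact in finite samples (Theorem 3.1).

(ii) For two populations and bounded outcomes, we find the shortest limiting length, at independent and identically distributed pairs, of an interval that is valid over regular fixed populations. The result covers every linear estimand and all fixed assignment fractions (Theorems 4.1 and 4.2).

(iii) We solve the same problem for the total and direct effects with sparse Poisson counts, under the growth conditions of Theorem 4.4.

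Our work belongs to the literature on sharp variance bounds (Robins, 1988; Aronow, Green and Lee, 2014). With one population, the sharp bound *subtracts the smallest* variance of the unit-level effect that the marginal distributions allow. With two populations and equal marginals, we find that the sharp bound for the total and direct effects *adds the largest* one. The least favorable treatment changes individual pairs as much as possible, while its effects cancel in every buyer's and every seller's total.

Harshaw, Middleton and Sävje (2021) optimize over quadratic variance bounds in general designs. Our lower bounds on length restrict neither the variance estimator nor the center of the interval. Menzel (2021) and Hounyo et al. (2026) establish limits to uniformly exact inference in sampling models with two-way clustering, where non-Gaussian limits can arise. In our lower bounds on length the usual estimator is always asymptotically normal, and the obstacle is the missing potential outcomes. Liu, Shaikh and Toulis (2025) and Sudijono et al. (2026) study randomization tests and regression adjustment for SMRDs.

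The closest work is Tian, Liu, Shi and Ding (2026). They show that the two-way clustered variance of Cameron, Gelbach and Miller (2011) is conservative when the interaction is negligible, and they sharpen it there by the Cauchy–Schwarz inequality. When the interaction matters, they prove a central limit theorem, show that the clustered variance can be too small (see also Xu and Yap, 2024), and give a conservative correction. We show that the failure is shared by every procedure that is exact under constant effects for the total or direct effect, and we determine the smallest correction.

## 2 Experiments in Marketplaces: Setup

### 2.1 Design and Estimands

An SMRD selects $p_1I$ buyers and, independently, $q_1J$ sellers uniformly at random. We call them eligible, and let $g_i,h_j\in\{0,1\}$ indicate eligibility. Put $p_0=1-p_1$ and $q_0=1-q_1$. Every arm has at least two members.

Under local interference, the outcome of pair $(i,j)$ depends on the assignment only through its type $\gamma=(g_i,h_j)$ (Masoero et al., 2021, Section 3). A *population* is thus a collection of four fixed arrays $y(\gamma)=(y_{ij}(\gamma))$. The observed pairs of one type form a *block*.

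Let $\bar y_\gamma$ be the mean of $y(\gamma)$ and $\hat Y_\gamma$ the mean of its observed block. For fixed $\beta\in\mathbb R^4$, write
$$\tau=\sum_\gamma\beta_\gamma\bar y_\gamma,\qquad \hat\tau=\sum_\gamma\beta_\gamma\hat Y_\gamma,\qquad V=\operatorname{Var}(\hat\tau).$$
The variance is over the assignment only. The main examples are the buyer spillover $\bar y_{10}-\bar y_{00}$, the total effect $\bar y_{11}-\bar y_{00}$, and the direct effect $\bar y_{11}-\bar y_{10}-\bar y_{01}+\bar y_{00}$.

### 2.2 Variances of Linear Estimators

Decompose $y_{ij}(\gamma)=\bar y_\gamma+\delta_i^{B}(\gamma)+\delta_j^{S}(\gamma)+\delta_{ij}^{BS}(\gamma)$, where each deviation sums to zero over each of its indices. Define the $4\times4$ matrices
$$P_{\gamma\gamma'}=\frac{\sum_i\delta_i^B(\gamma)\delta_i^B(\gamma')}{I(I-1)},\quad Q_{\gamma\gamma'}=\frac{\sum_j\delta_j^S(\gamma)\delta_j^S(\gamma')}{J(J-1)},\quad R_{\gamma\gamma'}=\frac{\sum_{ij}\delta_{ij}^{BS}(\gamma)\delta_{ij}^{BS}(\gamma')}{I(I-1)J(J-1)}.$$
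Put $\kappa_1=\sqrt{p_0/p_1}$ and $\kappa_0=-\sqrt{p_1/p_0}$, and define $\lambda_h$ from $q$ in the same way.

We write $\Sigma[w]=w^\top\Sigma w$. Products of vectors are entrywise, so $(\kappa\lambda\beta)_{gh}=\kappa_g\lambda_h\beta_{gh}$. The vector $\beta_{g\bullet}\in\mathbb R^4$ keeps the entries of $\beta$ with first index $g$ and sets the others to zero. The vector $\beta_{\bullet h}$ is defined symmetrically.

We use three kinds of sample statistics. Let $\bar Y_{ih}$ be the mean observed outcome of buyer $i$ over the sellers in arm $h$.

- $T_g$ is $1/I$ times the sample variance of $\sum_h\beta_{gh}\bar Y_{ih}$ over the buyers in arm $g$, with divisor $p_gI-1$.
- $T'_h$ is the symmetric statistic for sellers.
- $\hat R_\gamma$ is the sum of squared residuals in block $\gamma$, after row and column means are fitted, divided by $IJ(p_gI-1)(q_hJ-1)$.

Up to degrees of freedom, the two-way clustered variance is
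$$\hat V^{2w}=\sum_g\frac{T_g}{p_g}+\sum_h\frac{T'_h}{q_h}-\sum_\gamma\frac{\beta_\gamma^2\hat R_\gamma}{p_gq_h}.$$

**Lemma 2.1.** *For every population,*
$$V=P[\kappa\beta]+Q[\lambda\beta]+R[\kappa\lambda\beta],\tag{1}$$
$$\mathbb E\hat V^{2w}=V+P[\beta]+Q[\beta]-R[\beta].\tag{2}$$

Formula (1) is due to Masoero et al. (2021), and (2) is a mean square calculation of the kind in Cornfield and Tukey (1956). Effect heterogeneity across buyers or sellers raises the clustered variance above $V$. Heterogeneity across pairs lowers it.

### 2.3 Honest Confidence Intervals

All limits are taken as $I,J\to\infty$ with $p$, $q$ and $\beta$ fixed.

**Definition 2.2.** A sequence of populations with $V>0$ is *regular* if $R_{\gamma\gamma}=O(V)$ for every $\gamma$, and
$$\max_{i,g}\frac{|\sum_h\beta_{gh}\delta_i^B(g,h)|}{I}+\max_{j,h}\frac{|\sum_g\beta_{gh}\delta_j^S(g,h)|}{J}+\max_\gamma\frac{\|\delta^{BS}(\gamma)\|_{op}}{IJ}=o(\sqrt V).\tag{3}$$
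The class $\mathcal B$ consists of the regular sequences with uniformly bounded outcomes and $\liminf IJ\,V>0$.

Regularity makes $\hat\tau$ asymptotically normal (Lemma A.1). The class $\mathcal B$ contains every bounded sequence with $V\gg I^{-2}+J^{-2}$, which is the range treated by Masoero et al. (2021).

Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. An *interval* $\mathcal C$ is any interval-valued function of the assignment and the observed outcomes, possibly randomized. It is *honest* over a class if $\liminf\mathbb P(\tau\in\mathcal C)\ge1-\alpha$ along every sequence in the class.

## 3 Variance Estimation: A Finite-Sample Lower Bound

We begin with a result that shows the mechanism for any number of populations. Take $K$ populations of even sizes $n_k\ge4$, each split in half independently. Code the arms by signs $\mathbf g\in\{\pm1\}^K$ and put $\chi(\mathbf g)=\prod_kg_k$. Each tuple $\mathbf i$ has real potential outcomes $y_{\mathbf i}(\mathbf g)$. The direct effect is estimated by $\hat\tau=\sum_{\mathbf g}\chi(\mathbf g)\hat Y_{\mathbf g}$. Effects are *constant* if $y_{\mathbf i}(\mathbf g)-y_{\mathbf i}(\mathbf g')$ never depends on $\mathbf i$.

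**Theorem 3.1.** *Let $\hat V$ be any statistic that is nonnegative or has polynomial growth. If $\mathbb E\hat V\ge V$ for every population, then $\mathbb E\hat V\ge KV>0$ for some population with constant effects. Conversely, there is a nonnegative $\hat V$ with $\mathbb E\hat V\ge V$ for every population and $\mathbb E\hat V=KV$ whenever effects are constant.*

The proof builds two random populations that generate exactly the same data. One has constant effects, and the other has $K$ times its variance on average. The construction uses Gaussian outcomes. For bounded or sparse outcomes the answer depends on the shape of their distribution, as we show next.

## 4 Sharp Inference for SMRDs

We define the bound in Section 4.1 and show in Section 4.2 that it cannot be beaten. We attain it in Section 4.3 and turn to sparse outcomes in Section 4.4. All proofs are in the appendix.

### 4.1 The Sharp Variance Bound

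Let $F_\gamma$ be four distributions with bounded support, means $\mu_\gamma$ and variances $s_\gamma^2$. In the *benchmark model*, the vectors $(y_{ij}(\gamma))_\gamma$ are independent and identically distributed over pairs, with marginals $F_\gamma$. The law of the data does not depend on how the marginals are coupled. We use this model only to measure length. Coverage is always required for fixed populations.

For a positive semidefinite $\Sigma$ and $x,x'\in\mathbb R^2$, let
$$\Psi(\Sigma;x,x')=\Big(\sum_g|\kappa_g|\sqrt{(\Sigma[\beta_{g\bullet}]+x_g)_+}\Big)^2+\Big(\sum_h|\lambda_h|\sqrt{(\Sigma[\beta_{\bullet h}]+x'_h)_+}\Big)^2+\Sigma[\kappa\lambda\beta].$$
Write $\Sigma_\pi$ for the covariance matrix of a coupling $\pi$ of the four marginals, and define
$$v^*=\max_\pi\Psi(\Sigma_\pi;0,0).$$
The maximum exists by compactness. An equivalent form, derived in Appendix A.1, is
$$v^*=v_0+\max_\pi\Big\{\Sigma_\pi[\beta]-\Big(\sqrt{\Sigma_\pi[\beta_{1\bullet}]}-\sqrt{\Sigma_\pi[\beta_{0\bullet}]}\Big)^2-\Big(\sqrt{\Sigma_\pi[\beta_{\bullet1}]}-\sqrt{\Sigma_\pi[\beta_{\bullet0}]}\Big)^2\Big\},\tag{4}$$
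where $v_0=\sum_\gamma\beta_\gamma^2s_\gamma^2/(p_gq_h)$. If effects are constant and $\sum_\gamma\beta_\gamma=0$, then $IJ\,V\to v_0$ in probability. In that case $v^*/v_0$ is the price of honesty.

### 4.2 The Lower Bound

**Theorem 4.1.** *Assume $\log(IJ)=o(\min(I,J))$. Let $\mathcal C$ be honest over $\mathcal B$. In the benchmark model, for every $0\le v<v^*$,*
$$\liminf\ \mathbb P\Big(|\mathcal C|>2z\sqrt{v/(IJ)}\Big)>0.$$
*The same holds if $\mathcal C$ is honest only over those sequences in $\mathcal B$ for which each $y(\gamma)$ takes values in the support of $F_\gamma$.*

In particular, if $\sqrt{IJ}\,|\mathcal C|$ converges in probability to a constant, that constant is at least $2z\sqrt{v^*}$. Knowing in advance that outcomes are binary does not help.

The proof has three main steps. First, we approximate the outcomes of a pair by a martingale with Gaussian increments. Such embeddings go back to Skorokhod; see Eldan, Mikulincer and Zhai (2020) for a recent use. Second, at each step we rotate the row sums between the two buyer arms and the column sums between the two seller arms. Third, we show that the rotations are invisible. Apart from a term of bounded rank, they change only covariances between outcomes that are never observed together, and that term is confounded with the unknown outcome distributions.

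### 4.3 An Interval That Attains the Bound

Let $\hat F_\gamma$ be the empirical distribution of the residuals in block $\gamma$. Define
$$\hat\Delta_g=T_g-\sum_h\frac{\beta_{gh}^2\hat R_{gh}}{q_h},\qquad \hat\Delta'_h=T'_h-\sum_g\frac{\beta_{gh}^2\hat R_{gh}}{p_g},\qquad \hat V^*=\max_\pi\Psi\Big(\frac{\Sigma_\pi}{IJ};\hat\Delta,\hat\Delta'\Big),$$
where $\pi$ ranges over couplings of the $\hat F_\gamma$.

**Theorem 4.2.** *The interval $\hat\tau\pm z\sqrt{\hat V^*}$ is honest over $\mathcal B$. In every benchmark model, $IJ\,\hat V^*\to v^*$ in probability.*

When $V\gg I^{-2}+J^{-2}$, the coupling has a negligible effect, and $\hat V^*$ reduces to a Cauchy–Schwarz bound as in Tian et al. (2026).

**Remark 4.3.** A simpler estimator is
$$\hat V^{2w}+\frac1{IJ}\max_\pi\Sigma_\pi[\beta].$$
It is computed by sorting, since the maximum couples the variables $\beta_\gamma Y_\gamma$ comonotonically. Its Wald interval is also honest over $\mathcal B$. It attains $v^*$ for the total and direct effects when the four marginals agree up to location.

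For the direct effect, adding fixed bounded terms $a_i+b_j$ to all four arrays changes neither $\tau$, $V$, regularity nor $\hat V^*$. The bound $v^*$ is therefore sharp over $\mathcal B$ in the presence of buyer and seller fixed effects as well.

### 4.4 Sparse Outcomes

Let $\mathcal S$ be the class of sequences with nonnegative outcomes and $V>0$ such that, for every type:

- $\sum_{ij}y_{ij}(\gamma)^2=O(I^2J^2V)$;
- the largest row sum and the largest column sum of $y(\gamma)$ are $o(IJ\sqrt V)$.

These sequences are regular, because the operator norm of a nonnegative matrix is at most the geometric mean of its largest row and column sums.

Let $\hat W_\gamma$ be the mean squared outcome in block $\gamma$, divided by $(I-1)(J-1)$. Put
$$\hat V^+=\hat V^{2w}+\tfrac12\|\beta\|_1\sum_\gamma|\beta_\gamma|\hat W_\gamma.$$
Negative variance estimates are replaced by zero when forming intervals.

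In the *sparse benchmark*, treatment has no effect and the outcomes are independent Poisson variables with mean $m/(IJ)$.

**Theorem 4.4.** *Let $\tau$ be the total or the direct effect. Assume $I\asymp J$, $m\to\infty$ and $m=o(IJ)$. For the direct effect assume also $m/I\to\infty$. Put*
$$v^+=\sum_\gamma\frac{\beta_\gamma^2}{p_gq_h}+\frac12\|\beta\|_1^2.$$

*(a) If $\mathcal C$ is honest over $\mathcal S$ and $0\le v<v^+$, then $\liminf\mathbb P\big(|\mathcal C|>2z\sqrt{vm}/(IJ)\big)>0$ in the sparse benchmark.*

*(b) We have $\mathbb E\hat V^+\ge V$ for every nonnegative population. The interval $\hat\tau\pm z\sqrt{\hat V^+}$ is honest over $\mathcal S$, and $I^2J^2\hat V^+/m\to v^+$ in probability in the sparse benchmark.*

For the total effect, the least favorable population has a simple meaning. Treatment leaves each agent's number of transactions unchanged and redraws who trades with whom.

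## 5 Examples

Let all four marginals equal $F$, with variance $s^2>0$. Let $\rho$ be the correlation of $F^{-1}(U)$ and $F^{-1}(1-U)$, where $U$ is uniform. By the Fréchet–Hoeffding bound, $\rho$ is the smallest correlation that two variables with law $F$ can have.

**Corollary 5.1.** *For all assignment fractions, $v^*-v_0$ equals $0$ for the buyer spillover, $2(1-\rho)s^2$ for the total effect, and $8(1-\rho)s^2$ for the direct effect.*

*Proof.* We use (4). For the spillover, $\beta_{\bullet0}=\beta$ and $\beta_{\bullet1}=0$, so the last square cancels $\Sigma_\pi[\beta]$. The other square is zero. For the total effect both squares vanish, and $\Sigma_\pi[\beta]$ has maximum $2(1-\rho)s^2$. For the direct effect, bounding each covariance gives $\Sigma_\pi[\beta]\le8(1-\rho)s^2$. The coupling $Y_{11}=Y_{00}=F^{-1}(U)$, $Y_{10}=Y_{01}=F^{-1}(1-U)$ attains this value and makes both squares vanish. ∎

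The table gives limiting ratios of the variance bound to the true variance, with no treatment effect and half of each side eligible. The first row is the bound $\|\beta\|_1\sum_\gamma|\beta_\gamma|\operatorname{Var}(\hat Y_\gamma)$ that results from applying Young's inequality as in Masoero et al. (2021).

| Bound | Spillover | Total effect | Direct effect |
|---|---|---|---|
| Young's inequality | $3/2$ | $3/2$ | $3$ |
| Sum of the two one-way clustered variances | $2$ | $2$ | $2$ |
| Sharp, symmetric $F$ | $1$ | $3/2$ | $2$ |
| Sharp, Bernoulli($\mu$), $0<\mu\le1/2$ | $1$ | $1+\frac1{4(1-\mu)}$ | $1+\frac1{2(1-\mu)}$ |
| Sharp, sparse Poisson (Theorem 4.4) | not treated | $5/4$ | $3/2$ |

Thus the bound of Masoero et al. cannot be improved for the total effect with symmetric outcomes. It can be improved in the other cases shown.

As an illustration, let outcomes be fair coin flips. Suppose a nominal 95% interval for the direct effect has the same limiting length as the interval based on the true variance. Applying Theorem 4.1 at other levels shows that its worst-case asymptotic coverage over binary sequences in $\mathcal B$ is at most $2\Phi(1.96/\sqrt2)-1\approx0.834$.

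## 6 Extensions and future work

Our intervals are valid over broad classes of fixed populations, but we prove their optimality only at the benchmark models. When agents have heterogeneous latent types, further features of the data may tighten the bound.

Two other cases remain open. We do not know the sharp constant for the direct effect when each agent has a bounded number of transactions. For $K\ge3$, Theorem 3.1 gives the worst case over real outcomes, but we have no analogue of (4) for a given outcome distribution.

# Appendix

## A Proofs for Variance Estimators

Below, $|\cdot|$ is the Euclidean norm of a vector and $\mathrm{Id}$ is an identity matrix.

### A.1 Moment characterization

Put $\xi_i=\kappa_{g_i}$ and $\eta_j=\lambda_{h_j}$. The definitions give
$$1+\kappa_g\kappa_{g'}=\mathbf 1\{g=g'\}/p_g,\qquad 1+\lambda_h\lambda_{h'}=\mathbf 1\{h=h'\}/q_h.\tag{A.1}$$
Hence
$$\hat Y_\gamma-\bar y_\gamma=\frac{\kappa_g}{I}\xi^\top\delta^B(\gamma)+\frac{\lambda_h}{J}\eta^\top\delta^S(\gamma)+\frac{\kappa_g\lambda_h}{IJ}\xi^\top\delta^{BS}(\gamma)\eta.\tag{A.2}$$

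*Proof of Lemma 2.1.* The vectors $\xi$ and $\eta$ are independent with mean zero, and $\mathbb E\xi\xi^\top$ is $I/(I-1)$ times the centering matrix. So (A.2) gives (1).

The centering matrix of a random subset of $n$ buyers, padded with zeros, has expectation $(n-1)/(I-1)$ times the full centering matrix. Using this on both sides gives $\mathbb E\hat R_\gamma=R_{\gamma\gamma}$. Using it for the buyers and then averaging over $\eta$ gives
$$\mathbb ET_g=P[\beta_{g\bullet}]+R[\lambda\beta_{g\bullet}],\qquad \mathbb E\hat\Delta_g=P[\beta_{g\bullet}]-R[\beta_{g\bullet}],\tag{A.3}$$
where the second identity uses (A.1).

Write $x=\kappa_g\kappa_{g'}$ and $x'=\lambda_h\lambda_{h'}$. By (A.1), the coefficient of $\beta_\gamma\beta_{\gamma'}$ in $\mathbb E\hat V^{2w}$ is the $(\gamma,\gamma')$ entry of
$$(1+x)(P+x'R)+(1+x')(Q+xR)-(1+x)(1+x')R.$$
This equals $(xP+x'Q+xx'R)+P+Q-R$, which proves (2). ∎

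To obtain (4), note that $(\sum_g|\kappa_g|r_g)^2=\sum_gr_g^2/p_g-(r_1-r_0)^2$ for all $r_0,r_1$. Apply this to both sides of the market. Then use (A.1) and the identity
$$(1+x)+(1+x')+xx'=(1+x)(1+x')+1.\tag{A.4}$$

### A.2 Proof of Theorem 3.1

Let $n=\prod_kn_k$. Let $X_{\mathbf i}$ be the observed outcome of tuple $\mathbf i$ times the product of its assigned signs. The data are equivalent to the assignment together with $X$, and $\hat\tau=2^K\bar X$.

Let $E$ be an array of independent standard normals. Let $E^\circ$ be its residual after removing the grand mean and the $K$ main effects. Independently, draw $\theta\sim N(0,(K-1)/n)$ and $r^k_i\sim N(0,n_k/n)$. Consider the random populations
$$y_{\mathbf i}(\mathbf g)=E_{\mathbf i}+\theta\chi(\mathbf g),\qquad y'_{\mathbf i}(\mathbf g)=\chi(\mathbf g)\Big(E^\circ_{\mathbf i}+\sum_kg_kr^k_{i_k}\Big).$$

Fix an assignment. In both populations, the residual of $X$, its $K$ centered main effects and its grand mean are independent Gaussians. The residual and the centered main effects have the same laws as those of $E$, and the grand mean is $N(0,K/n)$. So the two data laws coincide.

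The first population has constant effects, and its average $V$ is $4^K/n$. In the second, $\tau=0$, so its average $V$ is $4^KK/n$. The common average of $\mathbb E\hat V$ is therefore at least $4^KK/n$. Hence $\mathbb E\hat V\ge KV>0$ for some realization of the first population.

For the converse, condition on the assignments of all populations except the $k$th. Then $\hat\tau$ is a difference in means in a completely randomized experiment. Let $\hat V_k$ be Neyman's estimator for that experiment. It satisfies
$$\mathbb E\hat V_k\ge\mathbb E\operatorname{Var}(\hat\tau\mid\text{all assignments but the }k\text{th}),$$
with equality under constant effects. By the Efron–Stein (1981) inequality, the right sides sum to at least $V$. Under constant effects the conditional mean of $\hat\tau$ is $\tau$, so each right side equals $V$. Take $\hat V=\sum_k\hat V_k$. ∎

### A.3 Probability limits

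Part (a) of the next lemma is of the same kind as the interaction-robust limit theorem of Tian et al. (2026). We include a proof under our conditions.

**Lemma A.1.** *Along a regular sequence:*

*(a) $(\hat\tau-\tau)/\sqrt V$ converges in law to $N(0,1)$.*

*(b) $\hat R_\gamma=R_{\gamma\gamma}+o_p(V)$ and $T_g=\mathbb ET_g+o_p(V+P[\beta_{g\bullet}])$, and symmetrically for $T'_h$.*

*(c) $\hat V^{2w}+R[\beta]=(1+o_p(1))(V+P[\beta]+Q[\beta])$.*

*Proof.* Rescale so that $V=1$.

Since $\sum_j\eta_j=0$, exchangeability gives $\mathbb E\eta_1^2\eta_2\eta_3=O(J^{-1})$ and $\mathbb E\eta_1\eta_2\eta_3\eta_4=O(J^{-2})$. Also $\eta_j^2$ is affine in $\eta_j$. Expanding the square therefore gives $\operatorname{Var}(\eta^\top H\eta)=O(\|H\|_F^2)$ for every symmetric $H$. In particular $\mathbb E(w^\top\eta)^4=O(|w|^4)$.

Consider a vector $c=a+M\eta$, where $a$ is centered, $M$ is doubly centered, $\max_i|a_i|=o(1)$, $\|M\|_F=O(1)$ and $\|M\|_{op}=o(1)$. The preceding bounds give $\mathbb E\sum_i(M\eta)_i^4=O(\|M\|_{op}^2\|M\|_F^2)$, and so
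$$\max_i|c_i|=o_p(1),\qquad |c|^2=|a|^2+\|M\|_F^2+o_p(1+|a|^2).\tag{A.5}$$

(a) By (A.2), $\hat\tau-\tau=c^\top\xi+b^\top\eta$, with $c$ as above, $\max_j|b_j|=o(1)$ and $|a|^2+|b|^2+\|M\|_F^2\to1$. Hájek's (1960) theorem implies that $\mathbb Ee^{itw^\top\xi}-e^{-t^2|w|^2/2}\to0$ for centered $w$ with bounded norm and $\max_i|w_i|\to0$. Apply it to $c$, conditionally on $\eta$, and use (A.5). Then apply it to $b$.

(b) Take $a=\sum_h\beta_{gh}\delta^B(g,h)/I$ and $M=\sum_h\beta_{gh}\lambda_h\delta^{BS}(g,h)/(IJ)$. Then $T_g$ is $I$ times the sample variance of $c_i$ in arm $g$. Given $\eta$, the sum of $c_i^2$ over that arm is $p_g|c|^2+O_p(|c|\max_i|c_i|)$, and the sum of $c_i$ is $O_p(|c|)$. The claim for $T_g$ follows from (A.5).

For $\hat R_\gamma$, put $X=\delta^{BS}(\gamma)/(IJ)$. Every row or column sum of the array $(X_{ij}^2)$ is at most $\|X\|_{op}^2$. Applying (1) to this array shows that its sum over the block is
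$$p_gq_h\|X\|_F^2+O_p(\|X\|_{op}\|X\|_F).\tag{A.6}$$
Centering the block is an orthogonal projection. It removes a matrix of rank at most two and operator norm at most $2\|X\|_{op}$, so it changes this sum by $o(1)$.

(c) By (A.3), $\sum_gP[\beta_{g\bullet}]+\sum_hQ[\beta_{\bullet h}]\le\mathbb E\hat V^{2w}+O(1)$. The errors in (b) are thus $o_p(1+P[\beta]+Q[\beta])$, and (2) gives the claim. ∎

### A.4 Proof of Theorem 4.2 and Remark 4.3

Take a sequence in $\mathcal B$. Let $G_\gamma$ be the empirical law of all entries of $\delta^{BS}(\gamma)$.

By (1), the empirical distribution function of the entries in the observed block has variance $O(1/I+1/J)$ at every point, and it is unbiased for $G_\gamma$. The block residuals differ from these entries by a mean square of $O_p(1/I+1/J)$. Outcomes are bounded, so the quadratic Wasserstein distance between $\hat F_\gamma$ and $G_\gamma$ tends to zero in probability.

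The joint empirical law of $(\delta^{BS}_{ij}(\gamma))_\gamma$ couples the $G_\gamma$ and has covariance $(I-1)(J-1)R$. Transport each of its coordinates optimally to $\hat F_\gamma$. This gives a coupling $\hat\pi$ with
$$\Sigma_{\hat\pi}/(IJ)=R+o_p(1/(IJ))=R+o_p(V).\tag{A.7}$$
By (A.3) and Lemma A.1(b),
$$\Sigma_{\hat\pi}[\beta_{g\bullet}]/(IJ)+\hat\Delta_g=P[\beta_{g\bullet}]+o_p(V+P[\beta_{g\bullet}]).$$
The triangle inequality gives $\sqrt{P[\kappa\beta]}\le\sum_g|\kappa_g|\sqrt{P[\beta_{g\bullet}]}$. The same statements hold for sellers. By (1), $\hat V^*\ge(1-o_p(1))V$, and Lemma A.1(a) gives honesty. For Remark 4.3, combine (A.7) with Lemma A.1(c) instead.

In the benchmark model, the observed outcomes are independent given the assignment. The law of large numbers gives $IJ\hat R_\gamma\to s_\gamma^2$ and $IJ\,T_g\to\sum_h\beta_{gh}^2s_{gh}^2/q_h$. Hence $IJ\hat\Delta\to0$, $IJ\hat\Delta'\to0$ and $IJ\,\hat V^{2w}\to v_0$.

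Moreover, $\hat F_\gamma$ converges in Wasserstein distance to the centered version of $F_\gamma$. Transporting coordinates in both directions shows that the set of attainable covariance matrices converges in Hausdorff distance. Since $\Psi$ is continuous and positively homogeneous, $IJ\,\hat V^*\to v^*$.

Likewise, $IJ$ times the estimator in Remark 4.3 converges to $v_0+\max_\pi\Sigma_\pi[\beta]$. This equals $v^*$ in the stated cases, by the proof of Corollary 5.1. ∎

## B Proof of Theorem 4.1

### B.1 Reduction to a Gaussian shift

We will apply honesty to random populations. Suppose that a random population meets the defining bounds of a class, with deterministic constants and rates, with probability tending to one. Then an honest interval has limiting coverage at least $1-\alpha$ for it. Otherwise we could select a fixed sequence that violates honesty.

For a Markov kernel $\mathcal K$, write $\mathcal K\nu$ for the law of its output when its input has law $\nu$. Write $\approx$ for total variation distance tending to zero. The next lemma is a standard argument in the style of Le Cam.

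**Lemma B.1.** *Fix positive definite matrices $\Omega_0,\Omega_1$, a vector $\psi\ne0$ and $\epsilon>0$. Let $\mathcal K$ be a sequence of kernels, and let $\sigma>0$ and $\tau_0$ be deterministic sequences. Suppose that the benchmark data law is $\approx\mathcal KN(0,\Omega_0)$. Suppose that for each fixed $\theta$ there is a random population such that:*

*(i) its data law is $\approx\mathcal KN(\theta,\Omega_1)$;*

*(ii) $\limsup\mathbb P(|(\tau-\tau_0)/\sigma-\psi^\top\theta|>\epsilon)\le\epsilon$;*

*(iii) $\liminf\mathbb P(\tau\in\mathcal C)\ge1-\alpha$.*

*If $\mathbb P(|\mathcal C|\le2r\sigma)\to1$ in the benchmark, then*
$$2\Phi\big((r+\epsilon)/\sqrt{\Omega_1[\psi]}\big)-1\ge1-\alpha-\epsilon.$$

*Proof.* The law $N(\theta,\Omega_1)$ is absolutely continuous with respect to $N(0,\Omega_0)$. So $|\mathcal C|\le2r\sigma$ with probability tending to one under every $\theta$.

Let $\tau_0+\sigma\hat t$ be the midpoint of $\mathcal C$. Under $\mathcal KN(\theta,\Omega_1)$, conditions (i)–(iii) give
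$$\liminf\mathbb P(|\hat t-\psi^\top\theta|\le r+\epsilon)\ge1-\alpha-\epsilon.$$
By Fatou's lemma the same holds when $\theta\sim N(0,\Lambda\Omega_1)$. Given the input of the kernel, $\psi^\top\theta$ is then independent of $\hat t$ and normal with variance $\Omega_1[\psi]\Lambda/(1+\Lambda)$. Among intervals of a given length, the one centered at the mean has the largest normal probability. Let $\Lambda\to\infty$. ∎

We may assume $v^*>0$. Fix a coupling $\pi$ attaining $v^*$, and a small $\omega\in(0,1)$. Limits are taken with $\omega$ fixed. Constants in $O(\omega)$ depend only on $\beta$, $p$, $q$ and the $F_\gamma$.

### B.2 Step 1: a martingale representation

**Lemma B.2.** *There are integers $d\le4$ and $N$, vectors $\ell_\gamma\in\mathbb R^d$, a random element $Z_0$, and independent standard normals $Z_1,\dots,Z_N$, independent of $Z_0$, with the following properties.*

*(a) There are functions $f_\gamma(Z_0,\dots,Z_N)$, valued in the supports of the $F_\gamma$, with joint law $\pi$.*

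*(b) There are bounded functions $u_k(Z_0,\dots,Z_{k-1})\in\mathbb R^d$ with $\mathbb Eu_ku_k^\top=\mathrm{Id}$. They are Lipschitz in $Z_1,\dots,Z_{k-1}$, uniformly in $Z_0$.*

*(c) The remainders $e_\gamma=f_\gamma-\mu_\gamma-N^{-1/2}\sum_k\ell_\gamma^\top u_kZ_k$ satisfy $\mathbb Ee_\gamma^2\le\omega^2$.*

*Proof.* Write $\pi$ as the law of $f(W_1)$, where $W$ is a Brownian motion and $f$ is a Borel function valued in the support of $\pi$. Approximate $f$ in Gaussian $L^2$ by a smooth, compactly supported $\tilde f$. Itô's formula gives
$$\tilde f(W_1)-\mathbb E\tilde f(W_1)=\int_0^1b(t,W_t)\,dW_t,\qquad b(t,x)=\mathbb E\tilde f'(x+W_{1-t}).$$
The function $b$ is bounded, continuous and Lipschitz in $x$, so the Riemann sums converge in $L^2$. Thus, for some $T$ and independent standard normals $G_t$, the vector $f(T^{-1/2}\sum_{t\le T}G_t)-\mu$ is within $\omega/2$ in $L^2$ of
$$\sum_{t\le T}b_t(G_1,\dots,G_{t-1})G_t,$$
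where the $b_t$ are bounded and Lipschitz.

We randomize the starting time so that all steps have the same covariance. Take independent standard normals $(G_k)_{k\in\mathbb Z}$ and an independent $S$, uniform on $\{1-T,\dots,N-1\}$. Run the representation on $G_{S+1},\dots,G_{S+T}$. Put $Z_k=G_k$ for $1\le k\le N$, and let $Z_0$ contain $S$ and all other $G_k$.

Let $w_k$ be the coefficient of $Z_k$. It equals $b_{k-S}(G_{S+1},\dots,G_{k-1})$ if $1\le k-S\le T$, and zero otherwise. For every $1\le k\le N$,
$$\mathbb Ew_kw_k^\top=\frac1{N+T-1}\sum_t\mathbb Eb_tb_t^\top=:\frac{LL^\top}N,$$
where $L$ is $4\times d$ with full column rank.

The sum $\sum_{k=1}^Nw_kZ_k$ contains all $T$ terms, except on an event determined by $S$ that has probability at most $2T/N$. For large $N$ the omitted terms have $L^2$ norm at most $\omega/2$. Finally, $w_k$ lies in the range of $L$ almost surely. Let $\ell_\gamma^\top$ be the rows of $L$, and put $u_k=\sqrt N(L^\top L)^{-1}L^\top w_k$. ∎

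By (c), $\sqrt{(LL^\top)[w]}$ is within $\omega\|w\|_1$ of $\sqrt{\Sigma_\pi[w]}$ for every $w$. Hence $\Psi(LL^\top;0,0)=v^*+O(\omega)$, and $d\ge1$ for small $\omega$.

### B.3 Step 2: rotating row and column sums

Put $\phi_\gamma=\beta_\gamma\ell_\gamma$. Choose orthogonal $d\times d$ matrices $O_g$ and $O'_h$ so that the four vectors
$$\kappa_gO_g^\top\sum_h\phi_{gh},\qquad \lambda_hO_h'^\top\sum_g\phi_{gh}$$
are nonnegative multiples of the first basis vector. Define $4d\times4d$ block matrices by
$$H_{\gamma\gamma'}=O_gO_{g'}^\top+O'_hO_{h'}'^\top-\mathrm{Id},\qquad D_{\gamma\gamma'}=\mathbf 1\{\gamma=\gamma'\}\,p_gq_h\,\mathrm{Id},\qquad \Omega=D^{-1}-H.$$
By (A.1), $(1+\kappa_g\kappa_{g'})O_gO_{g'}^\top=(1+\kappa_g\kappa_{g'})\mathrm{Id}$, and likewise for sellers. With (A.4), this gives
$$\Omega_{\gamma\gamma'}=\kappa_g\kappa_{g'}O_gO_{g'}^\top+\lambda_h\lambda_{h'}O'_hO_{h'}'^\top+\kappa_g\kappa_{g'}\lambda_h\lambda_{h'}\mathrm{Id}.\tag{B.1}$$
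So $\Omega$ is positive semidefinite. By the choice of rotations,
$$\Omega[\phi]=\Psi(LL^\top;0,0)=v^*+O(\omega).\tag{B.2}$$

Give each pair an independent copy $(Z_{0,ij},\dots,Z_{N,ij})$ of the variables in Lemma B.2. For $k\ge1$, we now regard $Z_k$ as a vector in $\mathbb R^{IJ}$. We construct four perturbations $Z_k(\gamma)$ of it, successively for $k=1,\dots,N$.

**Three maps.** Fix $k$ and write $u_{ij}=u_k(Z_{0,ij},\dots,Z_{k-1,ij})$. For $a\in(\mathbb R^d)^I$, $b\in(\mathbb R^d)^J$ and $c\in\mathbb R^d$, define
$$(Aa)_{ij}=\frac{u_{ij}^\top a_i}{\sqrt J},\qquad (Bb)_{ij}=\frac{u_{ij}^\top b_j}{\sqrt I},\qquad (Cc)_{ij}=\frac{u_{ij}^\top c}{\sqrt{IJ}}.$$
Let $\iota c=I^{-1/2}(c,\dots,c)$ and $\iota'c=J^{-1/2}(c,\dots,c)$. Then $C=A\iota=B\iota'$.

There is a deterministic $t\to0$ such that, with probability tending to one,
$$\|A^\top A-\mathrm{Id}\|_{op},\quad\|B^\top B-\mathrm{Id}\|_{op},\quad\|A^\top B-\iota\iota'^\top\|_{op}\ \le\ t.\tag{B.3}$$
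Indeed, $A^\top A$ is block diagonal with blocks $J^{-1}\sum_ju_{ij}u_{ij}^\top$. Hoeffding's inequality, a union bound and $\log I=o(J)$ give the first bound, and the second is symmetric.

The third matrix has blocks $(u_{ij}u_{ij}^\top-\mathrm{Id})/\sqrt{IJ}$. Any $I\times J$ matrix $X$ with independent, bounded, centered entries satisfies
$$\mathbb E\|X\|_{op}^4\le\mathbb E\operatorname{tr}(XX^\top)^2=O(I^2J+IJ^2).\tag{B.4}$$
Apply this to each of the $d^2$ coordinates.

The event (B.3) is determined before step $k$. If it fails, put $Z_k(\gamma)=Z_k$. Suppose from now on that it holds.

**The rotations.** For orthogonal $X,X'$, acting blockwise, define
$$M(X,X')=\mathrm{Id}+A(X-\mathrm{Id})A^\top+B(X'-\mathrm{Id})B^\top-C(X+X'-\mathrm{Id})C^\top.$$
Let $G(a,b,c)=Aa+Bb+Cc$, restricted to $\sum_ia_i=0$ and $\sum_jb_j=0$. By (B.3), $\|G^\top G-\mathrm{Id}\|_{op}=O(t)$. Separating the ranges of $\iota$ and $\iota'$ from their complements gives
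$$M(X,X')=\mathrm{Id}+G\{\operatorname{diag}(X,X',0)-\mathrm{Id}\}G^\top.\tag{B.5}$$

Put $M_\gamma=M(O_g,O'_h)$ and $\Xi_{\gamma\gamma'}=M(O_gO_{g'}^\top,O'_hO_{h'}'^\top)$. Multiplying out (B.5) shows that the symmetric block matrices $\Xi$ and $(M_\gamma M_{\gamma'}^\top)$ differ in operator norm by at most some deterministic $t'=O(t)$. Therefore
$$0\preceq\Xi+t'\mathrm{Id}-(M_\gamma M_{\gamma'}^\top)\preceq2t'\mathrm{Id}.$$
Given the past, draw a centered Gaussian vector $(\zeta_\gamma)$ with this covariance, and standard normal vectors $\vartheta_\gamma\in\mathbb R^d$. Draw them independently of each other and of $Z_k$.

For a fixed parameter $\theta=(\theta_{k\gamma})\in\mathbb R^{4dN}$, set
$$Z_k(\gamma)=\frac{M_\gamma Z_k+\zeta_\gamma}{\sqrt{1+t'}}+C(\theta_{k\gamma}+\omega\vartheta_\gamma).\tag{B.6}$$
The population is
$$y_{ij}(\gamma)=f_\gamma\big(Z_{0,ij},Z_{1,ij}(\gamma),\dots,Z_{N,ij}(\gamma)\big).$$
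The matrix $M_\gamma-\mathrm{Id}$ has bounded norm and rank $O(I+J)$, and $t'\to0$. Hence
$$|Z_k(\gamma)-Z_k|^2=o_p(IJ).\tag{B.7}$$

### B.4 Step 3: the law of the data

Condition on the assignment. Let $x_k\in\mathbb R^{IJ}$ have entries $Z_{k,ij}(g_i,h_j)$. The observed outcomes are functions of $Z_0,x_1,\dots,x_N$.

Let $U$ be the $IJ\times4d$ matrix whose row $(i,j)$ contains $u_{ij}^\top/\sqrt{IJ}$ in the position of its type, and zeros elsewhere. Then $U^\top U\to D$ in probability.

The $A$ term of $\Xi_{\gamma\gamma'}$ links only pairs with the same buyer. Two such observed pairs have $g=g'$, so $O_gO_{g'}^\top-\mathrm{Id}=0$ and the term vanishes. The $B$ term vanishes for the same reason. Thus, given everything before step $k$, on the event (B.3),
$$x_k\sim N\Big(U\theta_k,\ \mathrm{Id}+U\Big(\omega^2\mathrm{Id}-\frac H{1+t'}\Big)U^\top\Big).\tag{B.8}$$

Let $\hat U$ be defined like $U$, but with $u_k$ evaluated at $Z_0,x_1,\dots,x_{k-1}$. By (B.7) and the Lipschitz property, $\|\hat U-U\|_F=o_p(1)$. Put $\tilde U=\hat U(\hat U^\top\hat U)^{-1/2}D^{1/2}$. If the inverse does not exist, use any fixed matrix with Gram matrix $D$. Then $\tilde U^\top\tilde U=D$ and $\|\tilde U-U\|_F=o_p(1)$.

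Define a kernel $\mathcal K$ with input $(X_1,\dots,X_N)\in(\mathbb R^{4d})^N$. It draws the assignment and $Z_0$. It then recursively sets
$$x_k=\tilde UX_k+(\mathrm{Id}-\tilde UD^{-1}\tilde U^\top)\varepsilon_k,$$
with independent standard normal vectors $\varepsilon_k$. Finally it applies the functions $f_\gamma$.

If the $X_k$ are independent $N(0,D^{-1})$, each $x_k$ is standard normal given the past. The output then has exactly the benchmark law.

If the $X_k$ are independent $N(\theta_k,\Omega+\omega^2\mathrm{Id})$, the conditional law of $x_k$ is
$$N\big(\tilde U\theta_k,\ \mathrm{Id}+\tilde U(\omega^2\mathrm{Id}-H)\tilde U^\top\big).$$
The eigenvalues of this covariance are $1$ and those of $D^{1/2}(\Omega+\omega^2\mathrm{Id})D^{1/2}$, so they are bounded away from zero. Its mean differs from that in (B.8) by $o_p(1)$ in Euclidean norm. Its covariance differs by $o_p(1)$ in Frobenius norm.

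The Gaussian formula for relative entropy and Pinsker's inequality show that the two conditional laws are at total variation distance $o_p(1)$. The distance between the joint laws is at most the sum of the $N$ expected conditional distances. This proves condition (i) of Lemma B.1, where $\Omega_0$ and $\Omega_1$ are block diagonal with $N$ blocks $D^{-1}$ and $\Omega+\omega^2\mathrm{Id}$, respectively.

We also apply this argument with every pair given the same type $\gamma$. Then $U=C$ and $D=H=\mathrm{Id}$, and the input $X=(\tilde U^\top x_k)_k$ is a function of the generated arrays. We obtain the following fact.

> **(F)** Up to $o(1)$ in total variation, the law of $(Z_0,Z_1(\gamma),\dots,Z_N(\gamma))$ is the law with independent pairs, reweighted by a function of $X$. This function is the density of $N((\theta_{k\gamma})_k,\omega^2\mathrm{Id})$ with respect to $N(0,\mathrm{Id})$.

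The density is bounded and continuous because $\omega<1$. In particular, convergence in probability for a single type transfers from independent pairs to our population.

### B.5 Final result

**The estimand.** In Lemma B.2, the coordinates of $(u_kZ_k)_k$ are orthonormal. Let $m_\gamma=(\mathbb Ef_\gamma u_kZ_k)_k$ be the coefficients of the projection of $f_\gamma-\mu_\gamma$ onto them. By Pythagoras, $m_\gamma$ is within $\omega$ of $(\ell_\gamma/\sqrt N)_k$, and the projection residual has variance at most $\omega^2$.

With independent pairs, $X_k=(IJ)^{-1/2}\sum_{ij}u_{k,ij}Z_{k,ij}+o_p(1)$. By the multivariate central limit theorem, $\sqrt{IJ}(\bar y_\gamma-\mu_\gamma)-m_\gamma^\top X$ is asymptotically centered normal, with variance at most $\omega^2$, and independent of $X$.

By (F), in our population $\sqrt{IJ}(\bar y_\gamma-\mu_\gamma)-\sum_km_{\gamma k}^\top\theta_{k\gamma}$ therefore converges to a centered normal law with variance at most $\omega^2(1+s_\gamma^2)$. So condition (ii) holds with
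$$\sigma=(IJ)^{-1/2},\qquad\tau_0=\beta^\top\mu,\qquad\psi_{k\gamma}=\beta_\gamma m_{\gamma k},\qquad\epsilon=O(\sqrt\omega),$$
where $\epsilon$ does not depend on $\theta$. By (B.2), $\Omega_1[\psi]=v^*+O(\omega)$.

**The variance.** Let $\hat A$ be the analogue of $A$ computed from the past of type $\gamma$. By (B.7), $\|\hat A-A\|_F^2=o_p(I)$. The conditional second moment matrix of $Z_k(\gamma)$ has bounded operator norm, so $|(\hat A-A)^\top Z_k(\gamma)|^2=o_p(I)$.

By (B.5), $A^\top M_\gamma-O_gA^\top$ equals $-O_g\iota C^\top$ up to operator norm $O(t)$. It has $dI$ rows, so its squared Frobenius norm is $o(I)$. With (B.6), this gives
$$|\hat A^\top Z_k(\gamma)-O_gA^\top Z_k|^2=o_p(I).$$
Consequently,
$$\frac1{\sqrt J}\sum_j(y_{ij}(\gamma)-\mu_\gamma)=\ell_\gamma^\top O_g\bar a_i+\text{error}_i,\qquad \bar a_i=\frac1{\sqrt{NJ}}\sum_{k,j}u_{k,ij}Z_{k,ij}.$$
The errors have mean square at most $\omega^2+o_p(1)$ over $i$. Here (F) and the law of large numbers control the row sums of the remainder $e_\gamma$.

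The $\bar a_i$ are independent and centered, with identity covariance and bounded fourth moments. Thus $IJ\,P_{\gamma\gamma'}=\ell_\gamma^\top O_gO_{g'}^\top\ell_{\gamma'}+O(\omega)+o_p(1)$. The same holds for $Q$, with $O'$ in place of $O$.

Similarly, (B.7) and (F) show that $y_{ij}(\gamma)-\mu_\gamma$ differs from $N^{-1/2}\sum_k\ell_\gamma^\top u_{k,ij}Z_{k,ij}$ by a mean square of at most $\omega^2+o_p(1)$. Hence $IJ\,R_{\gamma\gamma'}=\ell_\gamma^\top\ell_{\gamma'}+O(\omega)+o_p(1)$. By (1), (B.1) and (B.2),
$$IJ\,V=v^*+O(\omega)+o_p(1).$$

**Regularity.** With independent bounded entries, all three terms in (3) are $o_p((IJ)^{-1/2})$. This follows from fourth moments for the row and column sums, and from (B.4) for the operator norm. By (F), the same holds in our population.

Its outcomes lie in the supports of the $F_\gamma$. For small $\omega$, we have $IJ\,V\ge v^*/2$ with probability tending to one. So the population meets the bounds defining $\mathcal B$, and condition (iii) holds.

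Suppose now that the conclusion of Theorem 4.1 fails for some $v<v^*$. Along a subsequence, Lemma B.1 applies with $r=z\sqrt v$. Letting $\omega\to0$ gives $2\Phi(z\sqrt{v/v^*})-1\ge1-\alpha$, a contradiction. ∎

## C Proof of Theorem 4.4

Put $\sigma=\sqrt m/(IJ)$ and $D=\operatorname{diag}(p_gq_h)$. Fix $\omega\in(0,1)$ and let $m_0=\lfloor(1-\omega)m\rfloor$.

### C.1 The population

The construction is a variant of the configuration model (Bollobás, 1980). A *list* is a sequence of $m_0$ independent uniform buyers, or sellers. Each type receives a buyer list, a seller list and a uniform random matching. Distinct lists and matchings are independent.

**Total effect.** Types $(1,1)$ and $(0,0)$ share both lists. The other two types have their own lists. Each type has its own matching between the entries of its two lists. Every matched pair is one transaction.

**Direct effect.** There are two buyer lists and two seller lists. Type $(g,h)$ uses buyer list $h$ and seller list $g$.

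Place the $k$th occurrence of an agent in either list into that agent's $k$th *slot*. Each side then needs $m_0+O_p(\sqrt{Im})$ slots. Pad each side with empty sl'ots to a total of
$$M=\lceil m_0(1+(I/m)^{1/4})\rceil=m_0+o(m).$$
This is possible with probability tending to one, since $m/I\to\infty$. If it is not possible, create no transactions.

Types $(1,1)$ and $(0,0)$ share one matching of the slots. Types $(1,0)$ and $(0,1)$ share another. A matched pair is a transaction of a given type if both slots are occupied in that type's lists.

For the total effect set $M=m_0$. In both cases, call the resulting arrays of counts the *base*. To the base of type $\gamma$, add an independent array of independent, identically distributed Poisson counts with total mean
$$m-m_0^2/M+\theta_\gamma\sqrt m=(\omega+o(1))m.$$

### C.2 Moment characterization

Let $d_i$ be the number of occurrences of buyer $i$ in a list. The sum $\sum_i(d_i-m_0/I)^2$ has mean $m_0(1-1/I)$ and variance $O(m^2/I)$. The analogous cross sum for two independent lists has mean zero and variance $O(m^2/I)$. Also $\mathbb E\sum_i(d_i-m_0/I)^4=O(m+m^2/I)$, so $\max_id_i=o_p(\sqrt m)$.

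Given the lists, the base row sum of buyer $i$ is hypergeometric. Its mean is $d_im_0/M$, and its variance is at most $d_i(1-m_0/M)$. These variances sum to $o(m)$. Likewise, the base total of each type is $m_0^2/M+o_p(\sqrt m)$.

Take two types, possibly equal, with buyer counts $d,d'$ and seller counts $c,c'$. Given the lists, the expected number of pairs of distinct transactions that fall in the same cell is at most
$$\frac{(\sum_id_id'_i)(\sum_jc_jc'_j)}{M(M-1)}=O_p(1+m^2/I^2)=o_p(m).$$
Two types with the same matching share at least $M-4(M-m_0)=m_0-o(m)$ transactions. Double centering changes each array by a matrix of rank at most two and operator norm $o_p(\sqrt m)$.

It follows that, for the base,
$$(P,Q,R)/\sigma^2\to(1-\omega)(\mathsf P,\mathsf Q,\mathsf R)\quad\text{in probability}.\tag{C.1}$$
The entries of $\mathsf P$, $\mathsf Q$ and $\mathsf R$ indicate whether two types share a buyer list, a seller list and a matching, respectively.

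A Poisson array consists of two matched lists of a common Poisson length, so the same calculations apply to it. The added arrays contribute $\omega\,\mathrm{Id}$ to each limit. In the sparse benchmark, each of the three limits is the all-ones matrix.

Define
$$\Omega_{\gamma\gamma'}=\kappa_g\kappa_{g'}\mathsf P_{\gamma\gamma'}+\lambda_h\lambda_{h'}\mathsf Q_{\gamma\gamma'}+\kappa_g\kappa_{g'}\lambda_h\lambda_{h'}\mathsf R_{\gamma\gamma'}.$$
The matrices $\mathsf P$ and $\mathsf R$ agree when $g=g'$, and $\mathsf Q$ and $\mathsf R$ agree when $h=h'$. By (A.1) and (A.4), $\Omega=D^{-1}+\mathsf R-\mathsf P-\mathsf Q$.

Both constructions have $\mathsf P[\beta]=\mathsf Q[\beta]=0$ and $\mathsf R[\beta]=\|\beta\|_1^2/2$. Hence $\Omega[\beta]=v^+$. The calculations also show that $V/\sigma^2$ has a positive limit, both for our population and for the benchmark. Both therefore meet the bounds defining $\mathcal S$ in probability.

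### C.3 The lower bound

Fix the assignment. For type $(g,h)$, consider the sublist of its buyer list that lies in arm $g$, and the sublist of its seller list that lies in arm $h$. Types that share a list use different arms. Given their lengths, all these sublists therefore consist of independent uniform draws from the respective arms.

The observed base transactions of a type are the matches between its two sublists. Types that share a matching differ in both $g$ and $h$, so their sublists occupy disjoint slots. Whenever padding is possible, the joint law of the matched positions thus depends on the lists only through the lengths of the sublists.

Up to $o(1)$ in total variation, we may therefore draw the matched positions first and the agents' identities afterwards. Given the four observed counts, the transactions are then independent and uniform within their blocks. The added arrays and the benchmark have the same property. By exchangeability, the counts are independent of the assignment.

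Add independent uniform variables on $(-1/2,1/2)$ to the observed counts, and call the results $n_\gamma$. Put
$$X_\gamma=\frac{n_\gamma-p_gq_hm}{p_gq_h\sqrt m}.$$
Let $\mathcal K$ recover the counts from $X$ by rounding to the nearest nonnegative integers, draw an assignment, and scatter the transactions uniformly within blocks.

In the benchmark, the Poisson local limit theorem and Scheffé's lemma give $X\to N(0,D^{-1})$ in total variation.

In our population, the centered base contribution to $X$ converges in law to $N(0,(1-\omega)\Omega)$. This follows from (C.1), Lemma A.1(a) and the Cramér–Wold device, with Chebyshev's inequality for directions of zero limiting variance. The independent Poisson contribution, including the uniform noise, converges in total variation to $N(\theta,\omega D^{-1})$.

Convolution with a fixed nondegenerate Gaussian turns convergence in law into convergence in total variation. So condition (i) of Lemma B.1 holds with $\Omega_0=D^{-1}$ and $\Omega_1=(1-\omega)\Omega+\omega D^{-1}$.

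The population total of type $\gamma$, minus $m$ and divided by $\sqrt m$, converges in law to $N(\theta_\gamma,\omega)$. Hence condition (ii) holds with $\tau_0=0$, $\psi=\beta$ and $\epsilon=O(\omega^{1/3})$. Condition (iii) follows from honesty over $\mathcal S$.

If (a) fails for some $v<v^+$, apply Lemma B.1 along a subsequence with $r=z\sqrt v$. Letting $\omega\to0$ gives a contradiction.

### C.4 The upper bound

The positive coefficients of $\beta$ sum to $\|\beta\|_1/2$, and so do the absolute values of the negative ones. For nonnegative outcomes, drop the cross term between these two groups and apply Cauchy–Schwarz within each:
$$\Big(\sum_\gamma\beta_\gamma y_{ij}(\gamma)\Big)^2\le\tfrac12\|\beta\|_1\sum_\gamma|\beta_\gamma|\,y_{ij}(\gamma)^2.$$
Double centering does not increase the Frobenius norm. Therefore $R[\beta]\le\frac12\|\beta\|_1\sum_\gamma|\beta_\gamma|\,\mathbb E\hat W_\gamma$, and (2) gives $\mathbb E\hat V^+\ge V$.

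Along a sequence in $\mathcal S$, the calculation (A.6) with $X=y(\gamma)/(IJ)$ gives $\hat W_\gamma=\mathbb E\hat W_\gamma+o_p(V)$. Lemma A.1(c) then gives $\hat V^+\ge(1-o_p(1))V$, and Lemma A.1(a) gives honesty.

In the sparse benchmark, $P[\beta]=Q[\beta]=R[\beta]=0$. By Appendix C.2, $V/\sigma^2\to D^{-1}[\beta]$ and $\hat W_\gamma/\sigma^2\to1$. Lemma A.1(c) yields $\hat V^+/\sigma^2\to v^+$. ∎
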